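# Cyclic Reed–Muller Codes Attain the Outage Limit of Symmetric Finite-State Channels in the Rare-Transition Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay constraints often confine a codeword to a few coherence intervals. The code must then cope with fades whose positions and depths are unknown to the transmitter. This article shows that Reed–Muller codes, sent in cyclic order without interleaving, are asymptotically optimal for this task under maximum-likelihood decoding. Consider binary-input symmetric channels, known at the receiver, that change at most $2^{a\sqrt{\log_2 N}}$ times in a block of length $N$. For every such sequence, the block error probability vanishes once the average capacity exceeds the rate by a fixed gap, where $a>0$ depends only on the gap. Consequently, on symmetric finite-state fading channels with rare transitions, the failure probability converges to the outage probability at every rate in $(0,1)$ other than the state capacities. No code has a smaller limit. Under an identifiability condition, which the Gilbert–Elliott channel satisfies, the receiver needs no state information. The order of transmission is essential: in the usual lexicographic order, the same codes fail whenever the channel visits a state whose capacity is below the rate.

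## I. Introduction

Interactive services leave a wireless link little time to average out its fades. A codeword may begin in a good channel state, cross one or two bad periods, and end before the channel has mixed. Hamidi-Sepehr, Chamberland and Pfister [1] model this situation through the rare-transition regime, in which the block length grows while the number of state changes per block stays of order one. They bound the failure probability of random codes and use the bounds to study the transmit queue. In closing, they suggest that the analysis may extend to more practical codes, and they conjecture that state information at the receiver becomes unnecessary in the limit.

The benchmark here is the outage probability [2], [3], which is the probability that the capacity accumulated over a block is smaller than the message. A code that attains it must work for essentially every arrangement of fades that leaves enough capacity. This is more demanding than achieving capacity on a memoryless channel. Codes have been designed for full diversity over block fading [4] and for approximate universality at high signal-to-noise ratio [5]. Polar codes can be matched to a nonstationary channel known in advance [6], or modified to become universal [7]. Another device is to assign code bits to channels at random, which restores a memoryless model [8]. We ask whether a classical algebraic code has the required property as it stands.

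Reed–Muller codes are natural candidates. They achieve capacity on erasure channels [9], and on binary memoryless symmetric (BMS) channels under bit error [10] and block error [11]; further proofs appear in [12]–[14]. The closest result to ours is that of Pfister, Kashyap, Chamberland and Reeves [15], who show that scrambled Reed–Muller codes achieve the symmetric capacity of a fixed indecomposable finite-state channel. These results concern channels that are statistically uniform along the block. With rare transitions this uniformity is lost. Indeed, in the usual order, a Reed–Muller code is limited by the worst state that it meets.

Our main result is that the cyclic order of Kasami, Lin and Peterson [16] removes this defect. Let $N=2^m-1$ and fix a gap $\gamma>0$. Theorem 1 treats all sequences of BMS channels, known at the receiver, that consist of at most $2^{\gamma\sqrt m/16}$ constant runs. The cyclic code is decoded with vanishing block error on every such sequence whose average capacity exceeds the rate by $\gamma$. Theorem 2 deduces optimality in the rare-transition regime. For identifiable symmetric channels, it also confirms the conjecture of [1], at the level of the limiting failure probability, with an explicit code.

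The proof combines two facts. First, over arbitrary independent BMS channels, the mutual information of a Reed–Muller code is determined to within $o(N)$ by the capacities and the ranks of sets of coordinates. Second, in cyclic order, any union of a moderate number of intervals that is slightly larger than the dimension determines the codeword. For the first fact we build on the nesting argument of [10], the averaging of local decoders in [11], [12], and the area theorem as used in [9]. Hypercontractivity, which we use to reach block error, has been applied to these codes in [13]. For the second fact we use the folded Wronskian, familiar from the work of Guruswami and Kopparty [17].

## II. Modeling and Bounds for a Single Bit

Information is measured in bits. Let $n=2^m$. The code $\mathrm{RM}(r,m)$ consists of the functions $\mathbb F_2^m\to\mathbb F_2$ of degree at most $r$; for $r\ge m$ it is the whole space. Its dimension $k_r=\sum_{j\le r}\binom mj$ satisfies

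$$k_{r+u}-k_r\le un/\sqrt m. \tag{1}$$

In particular, every $R\in(0,1)$ is a limit of Reed–Muller rates. For $r<m$, all codewords have even weight, and the dual code has minimum distance $2^{r+1}$ [18, Ch. 13].

A BMS channel has an involution of its output alphabet that exchanges the output laws of the two inputs. We call a channel *useless* if its capacity is zero.

**Assumption 1.** The codeword $X$ is uniform on the code. Bit $X_i$ passes through a BMS channel $W_i$ of capacity $C_i$ and produces $Y_i$. The channels act independently and, unless stated otherwise, are known at the receiver.

Let $Y_{\sim i}$ denote all outputs except $Y_i$. For the code of order $r$, define

$$f(Y)=\mathbb E\big[(-1)^{X_i}\mid Y_{\sim i}\big],\qquad q_i^{(r)}=\mathbb E f(Y)^2 .$$

By Jensen's inequality, degrading the channels cannot increase $q_i^{(r)}$. The bounds $4p(1-p)\le h(p)\le2\sqrt{p(1-p)}$ on the binary entropy give

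$$I(X_i;Y_{\sim i})\le q_i^{(r)},\qquad H(X_i\mid Y_{\sim i})\le\sqrt{1-q_i^{(r)}}. \tag{2}$$

Write $c\circ y$ for the result of applying the involution to $y$ wherever $c$ equals one. Then $Y=X\circ Z$, where $Z$ is independent of $X$ and is distributed as the output under the zero input. Bayes' formula gives $f(c\circ y)=(-1)^{c_i}f(y)$ for every codeword $c$. Hence

$$\mathbb E f(Z)=\mathbb E\big[(-1)^{X_i}f(Y)\big]=q_i^{(r)}=\mathbb E f(Z)^2. \tag{3}$$

The coordinates of $Z$ are independent, so $f(Z)$ has an orthogonal decomposition $\sum_J f_J(Z)$ over sets $J$ not containing $i$. It satisfies $\mathbb E[f(Z)\mid Z_V]=\sum_{J\subseteq V}f_J(Z)$ for every $V$ [19, Ch. 8].

Our first lemma turns an estimator for a larger code into a smoother estimator for a smaller one. The channels need not be identical.

**Lemma 1.** Let $V$ be a random set that always contains $i$ and always has an indicator of degree at most $u$. Let $f$ be the estimator above for $\mathrm{RM}(r+u,m)$. There is a function $F$ of $Y_{\sim i}$ such that, for every $X\in\mathrm{RM}(r,m)$,

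$$(-1)^{X_i}F(Y)=F(Z)=\sum_J\Pr(J\subseteq V)\,f_J(Z).$$

*Proof.* Put $F(y)=\mathbb E f(y_V,Z'_{V^c})$, averaging over $V$ and an independent copy $Z'$ of $Z$. For $c\in\mathrm{RM}(r,m)$, the product $c\mathbf 1_V$ lies in $\mathrm{RM}(r+u,m)$ and equals $c_i$ at $i$. Moreover,

$$\big((c\circ y)_V,Z'_{V^c}\big)=(c\mathbf 1_V)\circ(y_V,Z'_{V^c}).$$

Thus $F(c\circ y)=(-1)^{c_i}F(y)$, which is the first equality. The second follows by averaging $\mathbb E[f(Z)\mid Z_V]$ over $V$. ∎

It follows that each bit is nearly determined or nearly unknown at all but a few orders.

**Lemma 2.** Let $v_i^{(r)}=\min\{q_i^{(r)},1-q_i^{(r)}\}^{1/2}$. Then $\sum_{r\ge0}v_i^{(r)}\le4$.

*Proof.* Apply Lemma 1 with $V=\{x:g(x-i)=0\}$, where $g$ is a uniformly random linear form. Then $\Pr(J\subseteq V)\le1/2$ for nonempty $J$. Writing $q=q_i^{(r+1)}$, we see from (3) that $F(Z)$ has mean $q$ and variance at most $q(1-q)/4$. If $q>0$, the Cauchy–Schwarz inequality gives

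$$q_i^{(r)}\ge\frac{\big(\mathbb E[(-1)^{X_i}F(Y)]\big)^2}{\mathbb E F(Y)^2}\ge\frac{q}{q+(1-q)/4}.$$

The odds $o_r=q_i^{(r)}/(1-q_i^{(r)})\in[0,\infty]$ therefore satisfy $o_r\ge4o_{r+1}$. Since $v_i^{(r)}\le\min\{o_r^{1/2},o_r^{-1/2}\}$, the orders with $o_r\le1$ contribute at most $2$ to the sum. So do the remaining orders. ∎

Sets of higher degree have a much stronger effect. Let $T_\rho f=\sum_J\rho^{|J|}f_J$. We use the general hypercontractivity theorem [19, Ch. 10]. It states that, on a product of finite probability spaces in each of which every outcome has probability at least $\lambda$,

$$\|T_\rho g\|_p\le\|g\|_2\quad\text{for } p>2 \text{ and } 0\le\rho\le(p-1)^{-1/2}\lambda^{1/2-1/p}. \tag{4}$$

**Lemma 3.** Suppose that all output alphabets are finite and all transition probabilities are at least $\lambda>0$. Given $\delta>0$, there is $t_0=t_0(\lambda,\delta)$ with the following property. If $t_0\le t<m$ and $q_i^{(r+t^2)}\ge\delta$, then bit $i$ of $\mathrm{RM}(r,m)$ can be decoded with error probability at most $\exp(-2^t)$.

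*Proof.* Choose $g_1,\dots,g_t$ independently and uniformly among the words of $\mathrm{RM}(t,m)$ that vanish at $i$. Let $V$ be their common zero set. Its indicator $\prod_b(1+g_b)$ has degree at most $t^2$. Take $f$ and $F$ from Lemma 1 with $u=t^2$, and put $\rho=2^{-t}$ and $q=q_i^{(r+t^2)}$.

By the dual distance, any $2^t+1$ coordinates of $\mathrm{RM}(t,m)$ are linearly independent. Hence $\Pr(J\subseteq V)=\rho^{|J|}$ when $|J|\le2^t$. For larger $J$, both quantities lie in $[0,\rho^{2^t}]$. Under the law of $Z$, we therefore have

$$\|F-T_\rho f\|_2\le\rho^{2^t}.$$

Let $p=\lambda2^t$, which exceeds $2$ for large $t$. Then (4) applies with parameter $\sqrt\rho=(\lambda/p)^{1/2}$, and

$$\|T_\rho f-q\|_p\le\|T_{\sqrt\rho}(f-q)\|_2\le\sqrt\rho .$$

Decide by the sign of $F(Y)$. An error requires $F(Z)\le0$, so one of $|T_\rho f-q|$ and $|F-T_\rho f|$ must be at least $\delta/2$. By Markov's inequality, this has probability at most

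$$\big(2^{1-t/2}/\delta\big)^{\lambda2^t}+4\delta^{-2}\,2^{-t2^{t+1}},$$

which is below $\exp(-2^t)$ for large $t$. ∎

The restriction on alphabets is harmless, as the following standard fact shows.

**Lemma 4.** For each $\delta>0$ there is $\lambda>0$ such that every BMS channel can be degraded, losing at most $\delta$ in capacity, to a finite BMS channel whose transition probabilities are all at least $\lambda$.

*Proof.* See the appendix. ∎

## III. Mutual Information and Information Sets

### A. Arbitrary Channel Sequences

For a set $B$ of coordinates, let $\operatorname{rk}_r(B)=H(X_B)$ be the dimension of the restriction of $\mathrm{RM}(r,m)$ to $B$. Define

$$\Gamma_r=\min_B\Big\{\operatorname{rk}_r(B)+\sum_{i\notin B}C_i\Big\}.$$

The outputs in $B$ carry at most $\operatorname{rk}_r(B)$ bits about $X$, and each other output adds at most $C_i$. Thus $I(X;Y)\le\Gamma_r$. Reed–Muller codes nearly meet this bound, whatever the channels.

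**Proposition 1.** For all $r$, $m$ and BMS channels $(W_i)$,

$$\Gamma_r-12\,n\,m^{-1/8}\le I(X;Y)\le\Gamma_r .$$

*Proof.* Put $\kappa=m^{-1/8}$ and $\eta=\kappa^2$. Since $\Gamma_r\le n$, we may assume $\kappa\le1/2$. Obtain $Y^\theta$ by keeping each output independently with probability $\theta$ and erasing it otherwise. Set

$$\Phi_B(\theta)=I(X;Y^\theta\mid X_B),\qquad \Phi=\Phi_\emptyset .$$

These functions are polynomials in $\theta$, and differentiation gives

$$\Phi_B'(\theta)=\sum_iI(X;Y_i\mid Y^\theta_{\sim i},X_B)=\sum_i\big[C_i-I(Y_i;Y^\theta_{\sim i},X_B)\big]. \tag{5}$$

By data processing, $\Phi_B$ is concave. Also, $\Phi_B(0)=0$ and $0\le\Phi_B'\le n$.

Fix $\theta\in[1-2\kappa,1-\kappa]$. Let $q_i$ and $v_i$ refer to order $r$ and the observation $Y^\theta$. Put $B=\{i:q_i>1/2\}$ and $H_B=H(X_B\mid Y^\theta)$. From (2) and (5),

$$H_B\le\sum_{i\in B}v_i,\qquad \Phi'(\theta)\ge\sum_{i\notin B}(C_i-v_i). \tag{6}$$

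For every $\theta'$, the chain rule gives

$$\operatorname{rk}_r(B)+\Phi_B(\theta')=\Phi(\theta')+H(X_B\mid Y^{\theta'}).$$

Using this at $\theta$ and $\theta+\eta$, together with concavity, we get

$$\Phi_B(\theta)\ge\frac\theta\eta\big[\Phi_B(\theta+\eta)-\Phi_B(\theta)\big]\ge\theta\,\Phi'(\theta+\eta)-\frac{H_B}\eta .$$

Consequently,

$$\Phi(1)\ge\Phi(\theta)\ge\operatorname{rk}_r(B)+\theta\,\Phi'(\theta+\eta)-2H_B/\eta .$$

Inserting (6) yields

$$\Phi(1)\ge\Gamma_r-2\kappa n-\big[\Phi'(\theta)-\Phi'(\theta+\eta)\big]-\frac2\eta\sum_iv_i .$$

The integral of the bracket over $[1-2\kappa,1-\kappa]$ is at most $\eta n$. Write $I_r$ for $I(X;Y)$ at order $r$, and let a bar denote the average over this interval. Then

$$I_r\ge\Gamma_r-3\kappa n-2\kappa^{-2}\sum_i\bar v_i^{(r)} .$$

This holds at every order. By Lemma 2, some $r'\in\{r,\dots,r+\lfloor\kappa^{-3}\rfloor\}$ has $\sum_i\bar v_i^{(r')}\le4\kappa^3n$. For that order,

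$$I_{r'}\ge\Gamma_{r'}-11\kappa n\ge\Gamma_r-11\kappa n .$$

Finally, conditioning on the coset of $\mathrm{RM}(r,m)$ in $\mathrm{RM}(r',m)$ and using channel symmetry gives $I_{r'}\le I_r+k_{r'}-k_r$. By (1), $k_{r'}-k_r\le\kappa n$. ∎

### B. The Cyclic Order

So far the order of transmission has played no role. Identify $\mathbb F_2^m$ with the field $\mathbb F_{2^m}$, fix any primitive element $\alpha$, and let $N=n-1$. The *cyclic Reed–Muller code* sends

$$X(\alpha^0),\,X(\alpha^1),\,\dots,\,X(\alpha^{N-1}).$$

We refer to coordinate $\alpha^j$ as position $j$. The point $0$ is not sent, and we assign it a channel with a single output letter. An *arc* is a set of consecutive positions modulo $N$.

In any cyclic code, an arc as long as the dimension determines the codeword. For Reed–Muller codes, nearly the same holds for unions of many arcs.

**Proposition 2.** Let $G$ be a union of at most $2^\ell$ arcs with $|G|\ge k_{r+\ell}$. Then a word of $\mathrm{RM}(r,m)$ is determined by its values on $G$.

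*Proof.* Since $k_{r+\ell}\le N$, we have $r+\ell<m$. Suppose that a nonzero codeword $c$ vanishes on $G$. Having even weight, it is nonzero at some position.

The complement of $G$ is a disjoint union of at most $2^\ell$ arcs. Keep the $l\ge1$ arcs on which $c$ is not identically zero, and represent them by integer intervals $[b_u,b_u+d_u-1]$. Define

$$p_u(z)=\sum_{j=b_u}^{b_u+d_u-1}c(\alpha^j)z^j,\qquad \Delta(z)=\det\big[p_u(\alpha^vz)\big]_{0\le v<l,\ 1\le u\le l}.$$

The degrees $e_u$ of the $p_u$ are distinct modulo $N$. The coefficient of $z^{\sum e_u}$ in $\Delta$ is the Vandermonde determinant of the distinct elements $\alpha^{e_u}$, so $\Delta\ne0$. Furthermore, $\Delta$ is divisible by $z^{\sum b_u}$ and has degree at most $\sum(b_u+d_u-1)$. Its number of nonzero roots is therefore at most

$$\sum_u(d_u-1)<N-|G|\le N-k_{r+\ell}. \tag{7}$$

Let $\operatorname{wt}(e)$ be the number of ones in the binary expansion of $e$. The map $x\mapsto x^e$ is a product of $\operatorname{wt}(e)$ maps that are linear over $\mathbb F_2$, so its coordinates have degree at most $\operatorname{wt}(e)$.

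Take $1\le e<N$ with $\operatorname{wt}(e)\le m-r-\ell-1$. At $z=\alpha^e$, the entries in row $v$ of the matrix sum to

$$\sum_{x\in\mathbb F_{2^m}}c(x)\,x^e x^v .$$

Since $\operatorname{wt}(v)\le\ell$, the summand has degree less than $m$, and the sum vanishes. Thus $\Delta(\alpha^e)=0$. There are exactly $N-k_{r+\ell}$ such exponents $e$, contradicting (7). ∎

We say that a sequence $W_0,\dots,W_{N-1}$ has *at most $L$ runs* if the positions split into at most $L$ intervals on each of which it is constant.

**Corollary 1.** Let $\ell\ge1$. If the channel sequence has at most $2^{\ell-1}$ runs and $\sum_jC_j\ge k_{r+\ell}+2^{\ell-1}$, then $\Gamma_r=k_r$.

*Proof.* In a run of length $d$ and capacity $C$, select $\lfloor Cd\rfloor$ consecutive positions. Start at a uniformly random position and wrap around within the run. The union $G$ of the selections consists of at most $2^\ell$ arcs and has at least $k_{r+\ell}$ elements. Also, $\Pr(j\in G)\le C_j$.

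By Proposition 2, every set $B$ satisfies $k_r=\operatorname{rk}_r(G)\le\operatorname{rk}_r(B)+|G\setminus B|$. Taking expectations gives $\Gamma_r\ge k_r$. Taking $B$ to be all coordinates gives equality. ∎

## IV. Probability of Decoding Failure

Proposition 1 and Corollary 1 leave $o(N)$ bits of uncertainty about the message. We now remove them.

**Theorem 1.** Let $\gamma\in(0,1)$ and $a=\gamma/16$. There is $m_0(\gamma)$ such that the following holds for all $m\ge m_0(\gamma)$ and all $r$. Let $W_0,\dots,W_{N-1}$ be BMS channels, known at the receiver, with at most $2^{a\sqrt m}$ runs and

$$\sum_{j=0}^{N-1}C_j\ge k_r+\gamma N. \tag{8}$$

Then maximum-likelihood decoding of the cyclic Reed–Muller code of order $r$ has block error probability at most

$$\exp\big(-2^{a m^{1/4}}\big).$$

*Proof.* Set

$$\delta=\gamma/8,\quad L=\lfloor2^{a\sqrt m}\rfloor,\quad \ell=\lfloor\delta\sqrt m\rfloor,\quad t=\lfloor\sqrt\delta\,m^{1/4}\rfloor,\quad r'=r+t^2 .$$

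By (1), $k_{r'+\ell}\le k_r+2\delta n$. Throughout, $m$ is large in terms of $\gamma$ alone. It suffices to exhibit one decoder with the stated error probability.

*Step 1: guard intervals.* Apply Lemma 4 to each run, and keep the name $W$ for the degraded sequence. Let $w=\lfloor\delta N/(2L)\rfloor$. Form $W'$ from $W$ by making the first $w$ and last $w$ positions of each run useless. Then $W'$ has at most $3L\le2^{\ell-1}$ runs, and its capacities satisfy

$$\sum_jC'_j\ge k_r+6\delta N. \tag{9}$$

For all $j$ and $|d|<w$, the channel $W'_j$ is either useless or equal to $W_{j+d}$. Multiplication by $\alpha^d$ preserves the code and shifts positions by $d$. Therefore

$$q^{(r')}_{j+d}(W)\ge q_j^{(r')}(W')\qquad(|d|<w). \tag{10}$$

*Step 2: many positions have a weak estimate.* Let $\Phi$ be the function from the proof of Proposition 1, for order $r'$ and channels $W'$. By (9),

$$(1-\delta)\sum_jC'_j\ge k_r+5\delta N\ge k_{r'+\ell}+2^{\ell-1}.$$

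Corollary 1 and Proposition 1, applied to $W'$ followed by erasures of probability $\delta$, give $\Phi(1-\delta)\ge k_{r'}-12nm^{-1/8}$. Since $\Phi$ is concave and $\Phi(1)\le k_{r'}$,

$$\Phi'(1)\le12\,n\,m^{-1/8}/\delta\le\delta N .$$

Call position $j$ *good* if $q_j^{(r')}(W')\ge\delta$. In the expression (5) for $\Phi'(1)$, every term is nonnegative. By (2), the term of a position that is not good is at least $C'_j-\delta$. Such positions therefore have total capacity at most $2\delta N$. Since $C'_j\le1$, it follows from (9) that there are at least $k_r+4\delta N\ge k_{r+\ell}$ good positions.

*Step 3: from positions to arcs.* Cut the block into consecutive windows of length $w$, the last possibly shorter. There are at most $5L/\delta\le2^\ell$ windows. Let $G$ be the union of those that contain a good position. By Proposition 2, the bits in $G$ determine the codeword.

By (10), every $i\in G$ has $q_i^{(r')}(W)\ge\delta$. Lemma 3 and the union bound show that all bits in $G$ are decoded correctly, except with probability $N\exp(-2^t)$. Since $\sqrt\delta\ge2a$, this is at most $\exp(-2^{am^{1/4}})$ for large $m$. ∎

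**Remark 1.** An unsent symbol corresponds to a useless channel, so Theorem 1 also covers incremental redundancy. The transmitter may stop at the first time within the block at which the accumulated capacity reaches $k_r+\gamma N$. The unsent symbols count as one more run.

## V. The Rare-Transition Regime

We now adopt the scaling of [1]. Let $\mathcal X(\tau)$ be a stationary, irreducible continuous-time Markov chain on $\{1,\dots,\mathcal S\}$, independent of the message. Put $S_j=\mathcal X(j/N)$. Position $j$ is sent over $W^{(S_j)}$, where $W^{(1)},\dots,W^{(\mathcal S)}$ are BMS channels with a common finite output alphabet $\mathcal Y$ and a common involution. Their capacities $C(s)$ may be zero.

For a rate $R$, define the events

$$O=\Big\{\int_0^1C(\mathcal X(\tau))\,d\tau<R\Big\},\qquad O^*=\Big\{\min_{0\le\tau\le1}C(\mathcal X(\tau))<R\Big\}.$$

The first is the outage event. We call the channel *identifiable* if

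$$W^{(s)}(\cdot\mid0)\ne W^{(s')}(\cdot\mid1)\quad\text{for all } s,s' \text{ with } C(s)>0. \tag{11}$$

This excludes a useful state that is the mirror image of another. Some such condition is needed when the state is unknown, because the code contains the all-ones word.

**Lemma 5.** Assume (11), and fix $L$ and $\gamma\in(0,1)$. The cyclic Reed–Muller code has a decoder without state information whose error probability tends to zero as $m\to\infty$, uniformly over state sequences that have at most $L$ runs and satisfy (8).

*Proof.* See the appendix. ∎

**Theorem 2.** Let $R\in(0,1)$ differ from every $C(s)$. Consider codes of length $N=2^m-1$ whose rates tend to $R$, with equiprobable messages. Let $E_N$ be the event of a block error.

1. For any codes and decoders, even with state information at the receiver, $\Pr(O\setminus E_N)\to0$.
2. For cyclic Reed–Muller codes under maximum-likelihood decoding with state information, $\Pr(E_N\,\triangle\,O)\to0$. In particular, for all states $i$ and $j$,
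$$\Pr(E_N,\,S_N=j\mid S_0=i)\longrightarrow\Pr\big(O,\,\mathcal X(1)=j\mid\mathcal X(0)=i\big). \tag{12}$$
If the channel is identifiable, the same holds without state information.
3. For Reed–Muller codes whose coordinates are sent in lexicographic order, $\Pr(O^*\setminus E_N)\to0$ for every decoder, even with state information.

*Proof.* Almost surely the path has finitely many jumps in $[0,1]$. Hence $N^{-1}\sum_{j<N}C(S_j)$ converges to $\bar C=\int_0^1C(\mathcal X(\tau))\,d\tau$.

Given the list of visited states, the jump times have a density, and $\bar C$ is an affine function of them. This function is constant only if all visited states have the same capacity. Thus $\Pr(\bar C=R)=0$.

Part 1 is the usual strong converse. Fix a path, and let $P_j$ be the output law at position $j$ under a uniform input. For every codeword, symmetry shows that

$$\imath=\sum_j\log_2\frac{W_j(Y_j\mid X_j)}{P_j(Y_j)}$$

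has mean $\sum_jC_j$ and variance $O(N)$. With $M$ messages and any $\epsilon>0$, the probability of correct decoding is at most

$$\Pr\Big(\imath>\sum_jC_j+\epsilon N\Big)+M^{-1}2^{\sum_jC_j+\epsilon N}.$$

On $O$, both terms vanish when $\epsilon<R-\bar C$. Bounded convergence proves part 1.

For part 2, fix $L$ and $\gamma$. A path with fewer than $L$ jumps and $\bar C>R+2\gamma$ satisfies (8) for large $m$. Apply Theorem 1, or Lemma 5 if the state is unknown. Maximum-likelihood decoding minimizes the average error probability, so

$$\limsup\Pr(E_N)\le\Pr(\bar C\le R+2\gamma)+\Pr(\text{at least } L \text{ jumps}).$$

Letting $L\to\infty$ and $\gamma\to0$ gives $\limsup\Pr(E_N)\le\Pr(O)$. With part 1, this yields $\Pr(E_N\triangle O)\to0$. Each initial state has positive probability, and (12) follows.

For part 3, almost every path in $O^*$ spends an interval of positive length in a state $s$ with $C(s)<R$. For some $b$ independent of $m$, and all large $m$, the coordinates sent in this interval include a subcube obtained by fixing the first $b$ variables. The codewords supported on this subcube form a subcode of dimension

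$$\sum_{j\le r-b}\binom{m-b}j\ge2^{-b}k_{r-b}=2^{m-b}\big(R-o(1)\big).$$

Reveal to the receiver the coset of this subcode that contains $X$. It must still decode a code of rate at least $R-o(1)$ over $W^{(s)}$. By the strong converse, it fails with probability tending to one. Bounded convergence completes the proof. ∎

As an example, take the Gilbert–Elliott channel with crossover probabilities $0\le\varepsilon_1<\varepsilon_2\le1/2$. It is identifiable. Let $\mu$ and $\xi$ be the rates of leaving states $1$ and $2$, and let $\eta_1$ be the time spent in state $1$. For $C(2)<R<C(1)$, the failure probability of the cyclic code converges to

$$\Pr\left(\eta_1<\frac{R-C(2)}{C(1)-C(2)}\right),$$

with or without state information. The Bessel-function densities in [1, Lemma 1] evaluate this limit and its refinement (12).

In lexicographic order, the failure probability is at least

$$1-\frac{\xi}{\mu+\xi}\,e^{-\mu}-o(1).$$

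For the rates $\mu=4$ and $\xi=6$ used in [1], this is about $0.989$. If $R$ is below the mean capacity and both transition rates are scaled up, the limit for the cyclic order tends to zero while the bound for the lexicographic order tends to one.

## VI. Undetected Errors and Queueing

Theorem 1 gives a simple way to control undetected errors. A receiver that knows the states accepts a block only if the hypotheses of the theorem hold. The probability of accepting a wrong codeword is then at most $\exp(-2^{am^{1/4}})$, which decays faster than every power of $N$. In the setting of Theorem 2, the limiting probability of rejection can be brought arbitrarily close to $\Pr(O)$ by taking $\gamma$ small.

Theorem 2 identifies which blocks fail, so it also determines the correlation between failures. This is what matters to a queue. Following [1], consider

$$Q_{u+1}=(Q_u+A_u-B_uD_u)^+ .$$

Here $A_u$ counts arrivals, $B_u$ indicates that block $u$ would complete a packet, and $D_u$ indicates successful decoding. Blocks are decoded separately, and failures are reported to the transmitter. We take $Q_0$ and the sequence $(A_u,B_u)$ to be independent of the channel and common to all systems compared. Let $Q_u^\circ$ be the queue in which a block fails exactly when it is in outage.

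**Corollary 2.** Fix $u$, and let $R$ be as in Theorem 2. For any codes of limiting rate $R$, $\Pr(Q_u\ge Q_u^\circ)\to1$. For cyclic Reed–Muller codes decoded as in part 2 of that theorem, $\Pr(Q_u=Q_u^\circ)\to1$.

*Proof.* Apply Theorem 2 to each of the first $u$ blocks and take a union bound. The recursion is nondecreasing in the queue length and nonincreasing in the success indicator. ∎

At a given rate and block duration, the cyclic Reed–Muller code thus yields, in the limit, the stochastically smallest backlog at every fixed time.

## VII. Conclusion

Over slowly varying symmetric channels, a cyclic Reed–Muller code succeeds once enough capacity has accumulated, wherever the fades fall. It attains the outage limit of the rare-transition regime, and on identifiable channels it does so without state information.

The results are asymptotic and concern maximum-likelihood decoding. They provide no efficient decoder, and the threshold $m_0(\gamma)$ from the proof is far beyond practical lengths.

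Some limit on the number of runs is unavoidable. A channel that erases a hyperplane and is noiseless elsewhere has average capacity about $1/2$, yet it defeats every order $r\ge1$. We do not know whether the bound $2^{a\sqrt m}$ on the number of runs can be raised to a positive power of $N$.

## VIII. Appendix

### A. Proof of Lemma 4

A BMS channel is equivalent to a binary symmetric channel whose crossover probability is drawn at random from $[0,1/2]$ and revealed to the receiver. By flipping the output with a suitable extra probability, round the crossover probability up to a multiple of $1/(2K)$, and reveal only the rounded value. Since $h$ is uniformly continuous, a large $K=K(\delta)$ makes the capacity loss at most $\delta/2$.

The output alphabet now has $2(K+1)$ letters. Replace the output by a uniform letter with probability $\beta$. Capacity is uniformly continuous on the compact set of BMS channels with this alphabet, so a small $\beta=\beta(\delta)>0$ costs at most $\delta/2$ more. Take $\lambda=\beta/(2K+2)$. ∎

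### B. Proof of Lemma 5

The receiver hides a few outputs, builds a list from the rest, and uses the hidden outputs to choose from the list.

Draw independent indicators $H_j$ with mean $\beta\in(0,1)$. Let $Y'_j=Y_j$ if $H_j=0$, and let $Y'_j$ be an independent uniform letter otherwise. The channels from $X$ to $Y'$ are BMS. Fix $\beta$ so small that each capacity drops by at most $\gamma/2$.

For each state sequence $\mathbf s'$ with at most $L$ runs, let $x(\mathbf s')$ be the maximum-likelihood decision from $Y'$ alone, assuming $\mathbf s'$. There are at most $(\mathcal SN)^L$ such sequences. Output the candidate whose sequence maximizes the score

$$\prod_{j:H_j=1}W^{(s'_j)}\big(Y_j\mid x_j(\mathbf s')\big).$$

Let $\mathbf s$ be the true sequence. By Theorem 1 with gap $\gamma/2$, we have $x(\mathbf s)=X$ except with probability at most

$$\epsilon_m=\exp\big(-2^{\gamma m^{1/4}/32}\big).$$

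This bound also separates the codewords. Suppose that a nonzero codeword $c$ has $d$ ones at positions with $C(s_j)>0$. For every $x$, the laws of $Y'$ under $x$ and $x+c$ share mass at least $\beta^d$. Every decoder then errs with probability at least $\beta^d/2$, and so

$$d\ge d_m:=\frac{\ln(1/\epsilon_m)-\ln2}{\ln(1/\beta)} .$$

Now condition on $X$ and $Y'$, which fixes the list, and suppose that $x(\mathbf s)=X$. The pairs $(H_j,Y_j)$ remain independent. By Bayes' rule, $H_j=1$ has conditional probability at least $\beta/|\mathcal Y|$. Given $H_j=1$, the output $Y_j$ has law $W^{(s_j)}(\cdot\mid X_j)$.

A candidate $x(\mathbf s')\ne X$ differs from $X$ in at least $d_m$ positions with $C(s_j)>0$. By (11) and symmetry, there is a constant $\zeta<1$ such that, at each of these positions,

$$\sum_y\sqrt{W^{(s_j)}(y\mid X_j)\,W^{(s'_j)}\big(y\mid x_j(\mathbf s')\big)}\le\zeta .$$

At all other positions this sum is at most one. Apply Markov's inequality to the square root of the ratio of the two scores. The probability that $\mathbf s'$ scores at least as high as $\mathbf s$ is then at most $(1-\beta(1-\zeta)/|\mathcal Y|)^{d_m}$. The total error probability is therefore at most

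$$\epsilon_m+(\mathcal SN)^L\left(1-\frac{\beta(1-\zeta)}{|\mathcal Y|}\right)^{d_m}.$$

This tends to zero because $d_m/m\to\infty$. ∎
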